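# Near-Minimax Regret for Interactive Anomaly Detection Under Adaptive Traffic and Long Horizons

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the HADDN model of Meng et al., a learner has $K$ out of at most $N$ network flows labeled in each of $T$ periods. The expected abnormality of a flow is linear, with $d$ weights and a bias for each of $C$ known clusters, and $C$ further weights shared by all clusters. We study the regret against the best $K$ flows of each period when features and parameters are bounded, the noise is sub-Gaussian, and the traffic may react arbitrarily to earlier periods. Let $m=\min\{N/K,Cd\}$. We give a learner with regret $\tilde O(\Psi\sqrt{CdTK})$, where $\Psi$ equals $m^{1/4}$, $\sqrt d$, $m^{1/6}$ and $m^{1/4}/\sqrt d$ on the four ranges of $m$ separated by $d^2$, $d^3$ and $d^6$. With Gaussian noise, $N\ge2K$, and $T$ at least a fixed polynomial in $Cd$, we prove the lower bound $\Omega(\Psi\sqrt{CdTK})$. For such horizons this determines the minimax regret up to a factor $\ln^{3/2}(TKN)$. The upper bound improves on the best known one by polynomial factors when $K$ is large or $m\gg d^2$, except where both reduce to $(Cd)^{3/4}\sqrt{TK}$. The learner does not run in polynomial time.**

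***Index Terms*—Anomaly detection, interactive learning, hybrid linear bandits, adaptive adversaries, minimax regret.**

## I. INTRODUCTION

An analyst can inspect only a small part of the traffic in a communication network. Meng *et al.* [1] modeled the choice of flows to inspect as a bandit problem. Their framework, HADDN, gives each cluster of flows its own linear model and adds a structural term shared by all clusters. Their main guarantee [1, Theorem 2] is a regret bound of order $(\sqrt C+\sqrt d)\sqrt{TK}$, up to logarithms.

That bound cannot hold in general. The clusters have $Cd$ free weights, and a standard argument forces regret of order $\sqrt{CdTK}$ on every learner (Lemma 6). Moreover, an attacker who watches the detector can shape later traffic. For such adaptive data, the best available result is that of Jin [9]. Applied to HADDN, it gives
$$\tilde O\big(\min\{N,Cd\}^{1/4}\sqrt{CdTK}\big).$$

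Two obstacles stand in the way of a sharp bound. *First*, the learner needs $K$ distinct good flows, and the order in which it finds them is irrelevant. Comparing each query with the best remaining flow overstates its loss. *Second*, the shared weights couple the clusters. Adaptive traffic can align many small errors in the cluster weights so that they add up to a large error in the shared weights.

We overcome both. Put $m=\min\{N/K,Cd\}$ and
$$
\Psi=\begin{cases}
m^{1/4},& m\le d^2,\\
\sqrt d,& d^2\le m\le d^3,\\
m^{1/6},& d^3\le m\le d^6,\\
m^{1/4}/\sqrt d,& m\ge d^6.
\end{cases}\tag{1}
$$
Under the assumptions of Section III, our contributions are the following.

- We give a learner with regret $\tilde O(\Psi\sqrt{CdTK})$, with high probability and for every horizon (Theorem 1). Its running time is exponential in general.
- We prove a matching lower bound for Gaussian noise, $N\ge2K$ and $T\ge(2Cd)^{c_0}$, where $c_0$ is an absolute constant (Theorem 2). All four ranges in (1) are therefore real.
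- We quantify the value of the cluster structure. For example, if $N/K\ge Cd$ and $C\ge d^5$, the upper bound falls from $C^{3/4}d^{3/4}\sqrt{TK}$ to $C^{3/4}d^{1/4}\sqrt{TK}$. This gain occurs already for $K=1$.

## II. RELATED WORK

### A. Interactive Detection and Hybrid Bandits

Ding *et al.* [2] used bandits for interactive anomaly detection in static networks, and [1] treats dynamic ones. The reward in [1] is a hybrid linear model in the sense of Li *et al.* [3]. Das and Sinha [4] analyze hybrid models under a stochastic diversity condition on the selected features. We assume no such condition.

Choosing $K$ items simultaneously is the semi-bandit problem. For linear rewards in dimension $D$, Takemura *et al.* [10] obtain $\tilde O(D\sqrt{KT}+DK)$. Qin and Zhang [11] treat general function classes. In our setting, as in [1], labels arrive one at a time.

### B. Linear Bandits With Adaptive Action Sets

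Consider $n$ rounds with $N$ actions in dimension $D$. If the action sets are fixed in advance, the regret is $\tilde\Theta(\sqrt{Dn})$ [5], [6]. For adaptive action sets, the bounds $\tilde O(D\sqrt n)$ [7] and $\tilde O(\sqrt{NDn})$ [8] were improved by Jin [9] to $\tilde O(\min\{N,D\}^{1/4}\sqrt{Dn})$. That rate is tight for unstructured features when $n\ge D^2$.

The work [9] is the closest to ours, and we use three of its ideas:

- candidates indexed by short lists of repairs;
- charging confidence widths to the selected action;
- planting a good action in a way that preserves a Gaussian posterior.

Our selection policy also uses the fixed point from swap-regret algorithms [16], [17] and variance-corrected exponential weights [18], [19].

Adaptive designs can spoil the estimation of even one coordinate [12], [13]. Our estimator counters this with predictable instruments, in the spirit of the decorrelation method of [14], and it rests on an energy identity familiar from LMS filtering [15]. Keeping a design orthogonal to a running estimate, as in our Lemma 8, is related to [12].

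The new parts are the estimator of Section V, the treatment of the labeling budget in Section IV, and the constructions of Section VII-D.

## III. PROBLEM STATEMENT

Table I lists the main notation. Constants in $O(\cdot)$ are absolute, and $\tilde O$ hides powers of $\Lambda$.

**TABLE I. MAIN NOTATION**

| Symbol | Meaning |
|---|---|
| $T,\ K,\ n=TK$ | periods, labels per period, total labels |
| $N$ | largest number of flows in a period |
| $C,\ d$ | number of clusters, feature dimension |
| $D=C(d+2)$ | number of parameters |
| $m$ | $\min\{N/K,Cd\}$ |
| $\Lambda$ | $\ln(8nN/\delta)$, for a confidence level $\delta\in(0,1)$ |

At the start of period $t$, the environment presents a pool $\mathcal D_t$ with $K\le|\mathcal D_t|\le N$. Each flow $a$ has a visible cluster $c(a)\in[C]$, feature vector $x_a\in\mathbb R^d$ and structural vector $z_a\in\mathbb R^C$. As in [1, Eq. (7)], its expected reward is
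$$r_a=x_a^\top\theta_{c(a)}+z_a^\top\rho+b_{c(a)}.$$
We assume that $\|x_a\|,\|z_a\|,\|\theta_c\|,\|\rho\|,|b_c|,|r_a|\le1$. The features are otherwise arbitrary. In particular, $z_a$ need not be a vector of counts. The pool may be any randomized function of the parameters and of the earlier periods.

The learner selects $K$ distinct flows of the pool, one at a time. We index all selections by $i\in[n]$. Selection $a_i$ returns the label $y_i=r_{a_i}+\epsilon_i$. Conditionally on everything before it, $\epsilon_i$ satisfies $\mathbb E e^{\lambda\epsilon_i}\le e^{\lambda^2/2}$ for all $\lambda$. The problem is as follows.

*Given $T,K,N,C,d$, minimize*
$$\mathrm{Reg}=\sum_{t=1}^T\ \max_{\mathcal S\subseteq\mathcal D_t,\,|\mathcal S|=K}\ \sum_{a\in\mathcal S}r_a-\sum_{i=1}^n r_{a_i}.\tag{2}$$

This is the regret of [1] when the optimal arm of the $k$-th interaction is the $k$-th best flow. Remark 1 covers the other reading.

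Write $\xi_a=(x_a,1)$, $\vartheta_c=(\theta_c,b_c)$ and $w=(\vartheta_1,\dots,\vartheta_C,\rho)$. Then $r_a=\phi_a^\top w$, where $\phi_a\in\mathbb R^D$ holds $\xi_a$ in block $c(a)$ and $z_a$ in the last block. We have $\|\phi_a\|^2\le3$ and $\|w\|^2\le3C$.

We use three standard facts. In the first two, $U_1\succ0$ and $U_{i+1}=U_i+u_iu_i^\top$.

- **(F1)** $\sum_{i\le n}\ln(1+\|u_i\|_{U_i^{-1}}^2)=\ln(\det U_{n+1}/\det U_1)$. Hence $\sum_{i\le n}\min\{1,\|u_i\|^2_{U_i^{-1}}\}$ is at most twice this quantity.
- **(F2)** [7, Theorem 1] Suppose $U_1$ is deterministic and $u_i$ is determined before $\epsilon_i$. With probability at least $1-e^{-\Lambda}$, for all $i$, $\|\sum_{l<i}u_l\epsilon_l\|^2_{U_i^{-1}}\le\ln(\det U_i/\det U_1)+2\Lambda$.
- **(F3)** [20] Every finite set in $\mathbb R^D$ supports a distribution whose second-moment matrix $\Sigma$ satisfies $\phi^\top\Sigma^\dagger\phi\le D$ on the set and has the span of the set as its range.

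## IV. PROPOSED FRAMEWORK

### A. Framework Overview

At step $i$, let $\mathcal A_i$ be the unselected part of the pool, and let $j_i$ be the number of selections left in the period, including the current one. Let $\tau_i$ be the $j_i$-th largest expected reward in $\mathcal A_i$, and put $\ell_i(a)=(\tau_i-r_a)_+$.

***Lemma 1:*** $\mathrm{Reg}=\sum_i\ell_i(a_i)$.

*Proof:* Consider the sum of the $j_i$ largest rewards in $\mathcal A_i$. Removing $a_i$ and lowering $j_i$ by one reduces it by $\max\{r_{a_i},\tau_i\}=r_{a_i}+\ell_i(a_i)$. Telescope over each period. □

The framework has an estimator and a selection policy. The estimator maintains a fixed finite set $\mathcal E$ of *candidates*. At each step it supplies a width $\omega_a\in[0,2]$ for each $a\in\mathcal A_i$, and a prediction $\hat r_{e,a}$ for each $e\in\mathcal E$. One unknown candidate will be accurate to within the widths.

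### B. Selection Policy

Define
$$\Gamma_i=\min\{D,N/j_i\},\qquad\Gamma=\frac1n\sum_i\Gamma_i,\qquad\eta=\sqrt{\frac{\ln|\mathcal E|+\Lambda}{n\Gamma}},\qquad\gamma_i=8\eta\Gamma_i.$$
These numbers are deterministic, and
$$1\le\Gamma\le\min\{D,(N/K)\ln(eK)\}\le3m\Lambda.\tag{3}$$
For a distribution $q$ on flows, $q(f)$ denotes the mean of $f$.

**Algorithm 1.** Start with uniform weights $\pi$ on $\mathcal E$. At step $i$:

1. If $\gamma_i>1/2$, select any flow and go to line 6. Otherwise call the step *active*.
2. Let $\mathcal T_e$ be the $j_i$ flows with the largest $\hat r_{e,a}+\omega_a$, with ties broken by position. Let $\mathsf K_e$ be the Markov kernel that fixes each flow of $\mathcal T_e$ and sends every other flow to a uniform element of $\mathcal T_e$.
3. Find a stationary distribution $\mu$ of $\sum_e\pi_e\mathsf K_e$. Put $q_e=\mu\mathsf K_e$, so that $\sum_e\pi_eq_e=\mu$.
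4. Put $p=(1-\gamma_i)\mu+\gamma_ip^0$, where $p^0$ and functions $\kappa_e$ are chosen as follows.
   - If $N/j_i\le D$, take $p^0$ uniform and $\kappa_e(a)=q_e(a)/p(a)$.
   - Otherwise take $p^0$ from (F3) and $\kappa_e(a)=q_e(\phi)^\top\Sigma^\dagger\phi_a$, with $\Sigma=p(\phi\phi^\top)$.
5. Draw $a_i\sim p$ and observe $y_i$. Multiply each $\pi_e$ by $e^{X_e}$ and renormalize, where
$$X_e=\eta\kappa_e(a_i)y_i+2\eta\,q_e(\omega)+2\eta^2p(\kappa_e^2).$$
6. Pass $(a_i,y_i)$ to the estimator.

### C. Solution Analysis

***Lemma 2:*** *Let $e^*$ be a random candidate whose predictions at each step are determined before that step's flow is drawn. Outside an event of probability $3e^{-\Lambda}$, the following holds. If $|\hat r_{e^*,a}-r_a|\le\omega_a$ for all $i$ and all $a\in\mathcal A_i$, then*
$$\mathrm{Reg}\le2\sum_i\omega_{a_i}+O\Big(\sqrt{n\Gamma(\ln|\mathcal E|+\Lambda)}\Big).$$

*Proof:* Fix an active step. Put $v_e=p(\kappa_e^2)$ and $\bar r=r+2\omega\in[-1,5]$. We claim that
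$$p(\kappa_er)=q_e(r),\qquad|\eta\kappa_e|\le\tfrac14,\qquad\sum_e\pi_ev_e\le4\Gamma_i.\tag{4}$$
The identity is immediate in both cases of line 4. Note also that $p\ge\mu/2$.

In the first case, $q_e(a)\le\mu(a)+1/j_i$. Thus $\kappa_e\le2+N/(j_i\gamma_i)\le2\Gamma_i/\gamma_i$, and
$$\sum_e\pi_ev_e\le\sum_a\Big(\mu(a)+\frac1{j_i}\Big)\frac{\mu(a)}{p(a)}\le4\Gamma_i.$$
In the second case, (F3) gives $|\kappa_e|\le D/\gamma_i$. Convexity gives $\sum_e\pi_ev_e\le\mu(\phi^\top\Sigma^\dagger\phi)\le2D$. This proves (4).

For $|u|\le1/4$, sub-Gaussianity gives $\mathbb E[e^{uy_i}\mid a_i]\le1+ur_{a_i}+2u^2$. Hence, conditionally on the past,
$$\mathbb E\,e^{\eta q_e(\bar r)-X_e}\le1,\qquad\mathbb E\,e^{X_e}\le e^{\eta q_e(\bar r)+4\eta^2v_e}.$$
Since $\eta\le1/16$ and $\eta^2v_e\le1/16$, the last exponent lies in $[-1,1]$, and its square is at most $50\eta^2+2\eta^2v_e$. Using $e^u\le1+u+u^2$ and (4),
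$$\mathbb E\sum_e\pi_ee^{X_e}\le\exp\big(\eta\mu(\bar r)+74\eta^2\Gamma_i\big).$$
The final weight of $e^*$ is at most one. Summing over active steps, this gives
$$\sum_iX_{e^*}\le\ln|\mathcal E|+\sum_i\ln\sum_e\pi_ee^{X_e}.$$
Apply Markov's inequality to the two exponential supermartingales obtained above. With probability at least $1-2e^{-\Lambda}$,
$$\sum_i\big(q_{e^*}(\bar r)-\mu(\bar r)\big)\le\frac{\ln|\mathcal E|+2\Lambda}{\eta}+74\eta n\Gamma.\tag{5}$$

Suppose now that $e^*$ is accurate. Its scores $\hat r_{e^*,a}+\omega_a$ then lie between $r_a$ and $\bar r_a$. So every $b\in\mathcal T_{e^*}$ satisfies $\bar r_b\ge\tau_i$, and also $\bar r_b\ge r_a$ for all $a\notin\mathcal T_{e^*}$. Checking $a\in\mathcal T_{e^*}$ and $a\notin\mathcal T_{e^*}$ separately, we get
$$\ell_i(a)-2\omega_a\le(\mathsf K_{e^*}\bar r)(a)-\bar r_a.$$
Thus (5) also bounds $\sum_i\mu(\ell_i-2\omega)$.

The function $\ell_i-2\omega$ takes values in $[-4,2]$. Replacing $\mu$ by $p$ therefore costs at most $6\gamma_i$ per step. By the Azuma–Hoeffding inequality, passing to the selected flows costs at most $5\sqrt{n\Lambda}$, except with probability $e^{-\Lambda}$. An inactive step costs at most $2\le4\gamma_i$. Lemma 1 and the choice of $\eta$ finish the proof. □

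## V. ABNORMALITY ESTIMATION

### A. Estimation Within Clusters

Fix $S\ge4$. Each cluster runs a filter whose gain is $S$ times that of ridge regression. Its state consists of $A\in\mathbb R^{(d+1)\times(d+1)}$, $P\in\mathbb R^{(d+1)\times C}$ and $\hat\vartheta\in\mathbb R^{d+1}$, initially $16SI$, $0$ and $0$.

The *structural residual* of a flow in the cluster is $\zeta=z-P^\top\xi$. When the flow receives a label $y$, the cluster sets
$$A^+=A+\xi\xi^\top,\quad k=S(A^+)^{-1}\xi,\quad\nu=y-\xi^\top\hat\vartheta,\quad P^+=P+k\zeta^\top,\quad\hat\vartheta^+=\hat\vartheta+k\nu.$$
Put $h=\xi^\top k$, so that $h\le1/8$. Expanding the square shows that, for every vector $f$ and scalar $g$,
$$\tfrac1S\big(\|f+gk\|_{A^+}^2-\|f\|_A^2\big)=\tfrac1S(\xi^\top f)^2+2g\,\xi^\top f+hg^2.\tag{6}$$

Adaptive traffic can make noise accumulate in this filter. We remove the accumulated part by a regression over short *windows*. Each cluster has one open window. It is closed, and a new one opened, as soon as the values of $h$ in it sum to at least $d$.

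A window keeps a matrix $\Phi$, initially $I$ and updated by $\Phi^+=(I-k\xi^\top)\Phi$. With $\xi'=\Phi^\top\xi$, it also keeps
$$W=\frac{I}{n\Lambda}+\sum\xi'\xi'^\top,\qquad Z=\sum\xi'\zeta^\top,\qquad Y=\sum\xi'\nu.$$
The sums run over the window's labeled flows, each evaluated just before its update. For a current flow $a$ in the cluster, define
$$\hat b_a=\xi_a^\top\hat\vartheta+\xi_a'^\top W^{-1}Y,\qquad\zeta'_a=\zeta_a-Z^\top W^{-1}\xi'_a.$$

***Lemma 3:*** *There is a deterministic $\beta_0=O(\sqrt{d\Lambda})$, $\beta_0\ge2$, such that with probability at least $1-4ne^{-\Lambda}$, at all steps and for all flows,*
$$|r_a-\hat b_a-\zeta_a'^\top\rho|\le\omega_a^0:=\beta_0\big(\|\xi'_a\|_{W^{-1}}+\sqrt S\,\|\xi_a\|_{A^{-1}}\big).$$
*Moreover, $\ln\det W$ increases by $O(d\Lambda)$ within each window.*

*Proof:* Let $f=\vartheta_c+P\rho-\hat\vartheta$. Then
$$r_a=\xi_a^\top\hat\vartheta+\zeta_a^\top\rho+\xi_a^\top f,\qquad f^+=f-k(\xi^\top f+\epsilon).\tag{7}$$
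For any sequence obeying this recursion, (6) gives
$$\tfrac1S\big(\|f^+\|_{A^+}^2-\|f\|_A^2\big)\le-\tfrac32(\xi^\top f)^2-2\epsilon\,\xi^\top f+2h\epsilon^2.\tag{8}$$
Taking $\epsilon=0$ shows that $\|\Phi u\|_A$ does not increase within a window, for any $u$. Hence $\|\Phi\|^2\le1+n$, which gives the determinant claim.

Let $f_0$ be the value of $f$ when the window opened. Then $f=\Phi f_0+\upsilon$, where $\upsilon$ obeys the recursion in (7) starting from zero. With probability at least $1-4ne^{-\Lambda}$, we have $\epsilon_i^2\le2\Lambda$ for all $i$, and at all times in all windows,
$$-2\sum\epsilon\,\xi^\top\upsilon\le\tfrac12\sum(\xi^\top\upsilon)^2+4\Lambda,\qquad\Big\|\sum\xi'\epsilon\Big\|^2_{W^{-1}}=O(d\Lambda).$$
The first inequality is the maximal inequality for an exponential supermartingale, and the second is (F2). The union bound is over the step at which a window receives its first label.

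On this event, summing (8) for $\upsilon$ over the open window, and for $f$ over the cluster's whole history, gives
$$\tfrac1S\|\upsilon\|_A^2+\sum(\xi^\top\upsilon)^2\le8d\Lambda,\qquad\|f_0\|^2\le3n\Lambda.$$
Since $\nu=\zeta^\top\rho+\xi'^\top f_0+\xi^\top\upsilon+\epsilon$,
$$Wf_0-Y+Z\rho=\frac{f_0}{n\Lambda}-\sum\xi'(\xi^\top\upsilon+\epsilon).$$
Because $\|\sum\xi'\alpha\|^2_{W^{-1}}\le\sum\alpha^2$ for any scalars $\alpha$, the right side has $W^{-1}$-norm $O(\sqrt{d\Lambda})$. Finally, by (7),
$$r_a-\hat b_a-\zeta_a'^\top\rho=\xi_a'^\top W^{-1}(Wf_0-Y+Z\rho)+\xi_a^\top\upsilon.$$
Apply the Cauchy–Schwarz inequality to both terms. □

### B. Estimation of the Shared Weights

Let $\bar\zeta=(0,\zeta)\in\mathbb R^D$. Give each labeled flow the *instrument* $\iota=\bar\zeta+(2/S)\phi$. With sums over all flows labeled so far, put
$$\mathbf M=9I+\sum\iota\phi^\top,\qquad\mathbf H=I+\sum\Big(2\bar\zeta\bar\zeta^\top+\frac4S\phi\phi^\top\Big),$$
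$$\mathbf G=I+\sum\zeta\zeta^\top,\qquad\mathbf V=I+\sum\phi\phi^\top.$$
The next lemma shows that these instruments have effective dimension $C+D/S$, rather than $D$.

***Lemma 4:*** *At every step, $\mathbf G\preceq(1+5n)I$, and*
$$u^\top\mathbf Mu\ge\tfrac14\|u\|_{\mathbf H}^2\quad(u\in\mathbb R^D),\qquad\mathbf H_{i+1}\succeq\mathbf H_i+\iota_i\iota_i^\top.\tag{9}$$
*Furthermore, $\sum_i\ln(1+\|\iota_i\|^2_{\mathbf H_i^{-1}})=O(\Lambda(C+D/S))$.*

*Proof:* Write $u=(u_1,\dots,u_C,u_0)$, where $u_0$ is the shared block. For a labeled flow of cluster $c$, put $f=u_c+Pu_0$, $g=\zeta^\top u_0$ and $\alpha=\phi^\top u$. Then $\alpha=g+\xi^\top f$ and $f^+=f+gk$. By (6) and $(\xi^\top f)^2\le2\alpha^2+2g^2$,
$$g\alpha\ge\tfrac12g^2-\tfrac1S\alpha^2+\tfrac1{2S}\big(\|f^+\|_{A^+}^2-\|f\|_A^2\big).$$
Telescoping in each cluster yields
$$\sum g\alpha\ge\tfrac12\sum g^2-\tfrac1S\sum\alpha^2-8\sum_{c=1}^C\|u_c\|^2.\tag{10}$$
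Thus $u^\top\mathbf Mu\ge\|u\|^2+\frac12\sum g^2+\frac1S\sum\alpha^2$, which gives the first part of (9). The second part follows from $\iota\iota^\top\preceq2\bar\zeta\bar\zeta^\top+8S^{-2}\phi\phi^\top$.

If all $u_c=0$ and $\|u_0\|=1$, then $|\alpha|\le1$. Combining (10) with $g\alpha\le g^2/4+\alpha^2$ gives $\sum g^2\le5n$, which bounds $\mathbf G$.

We have $\|u\|_{\mathbf H}\ge\|u_0\|_{\mathbf G}$ and $\mathbf H\succeq\mathbf V/S$. Hence
$$\|\iota\|^2_{\mathbf H^{-1}}\le2\|\zeta\|^2_{\mathbf G^{-1}}+\tfrac8S\|\phi\|^2_{\mathbf V^{-1}}.$$
Now use $\ln(1+2a+b)\le2\ln(1+a)+b$, the bound $\|\phi\|^2_{\mathbf V^{-1}}\le3$, and (F1). □

## VI. IMPLEMENTATION AND REGRET BOUND

We use two implementations.

- The *filtered* implementation uses the quantities of Section V and the probe $\psi_a=(0,\zeta'_a)$.
- The *plain* implementation uses $\iota=\phi$, $\mathbf M=9I+\sum\phi\phi^\top$, $\mathbf H=\mathbf V$, $\psi_a=\phi_a$ and $\hat b_a=\omega_a^0=0$.

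Both satisfy (9). Both also satisfy $|r_a-\hat b_a-\psi_a^\top w|\le\omega_a^0$, in the filtered case on the event of Lemma 3.

*1) Candidates:* We adapt the repair lists of [9] to instruments. Fix $F\ge1$, and let $\beta^2$ be a deterministic upper bound on
$$243C+2\Lambda+\sum_i\ln(1+\|\iota_i\|^2_{\mathbf H_i^{-1}}).$$
We can take $\beta^2=O(\Lambda D)$ in the plain case and $\beta^2=O(\Lambda C(1+d/S))$ in the filtered case.

By (9), $\mathbf M$ is invertible. Put $\lambda_a=\mathbf M^{-\top}\psi_a$. A candidate is a list of $\lfloor\beta^2/F^2\rfloor$ entries. Each entry is blank or is a *repair* $(i,a,\pm)$, which names a step, a position in the pool and a sign. Hence $\ln|\mathcal E|\le\Lambda\beta^2/F^2$.

*2) Parameter Update:* Candidate $e$ keeps a vector $o_e$, initially zero. At step $i$, each of its repairs $(i,a,\pm)$ adds $\pm F\mathbf H\lambda_a/\|\lambda_a\|_{\mathbf H}$ to $o_e$. The repair is ignored if the flow is absent or $\lambda_a=0$. We then set
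$$\hat w_e=\mathbf M^{-1}\Big(\sum\iota y+o_e\Big),\qquad\omega_a=\min\{2,\ \omega^0_a+4F\|\psi_a\|_{\mathbf H^{-1}}\}.$$
The prediction $\hat r_{e,a}$ is $\hat b_a+\psi_a^\top\hat w_e$, clipped to $[-1,1]$.

***Lemma 5:*** *There is a random candidate $e^*$ as in Lemma 2 such that, with probability at least $1-e^{-\Lambda}$,*
$$|\psi_a^\top(\hat w_{e^*}-w)|\le4F\|\psi_a\|_{\mathbf H^{-1}}\quad\text{for all }i\text{ and }a\in\mathcal A_i.$$

*Proof:* Consider a process that knows $w$ and may make any number of repairs. Its error vector is $v=\mathbf M(\hat w-w)=\sum\iota\epsilon-9w+o$, and $\psi_a^\top(\hat w-w)=\lambda_a^\top v$.

At each step, while some flow has $|\lambda_a^\top v|>F\|\lambda_a\|_{\mathbf H}$, the process repairs that flow with the sign opposite to $\lambda_a^\top v$. This lowers $\|v\|^2_{\mathbf H^{-1}}$ by at least $F^2$, so the loop ends.

We have the identity
$$e^{\|v\|^2_{\mathbf H^{-1}}/2}=\frac{\sqrt{\det\mathbf H}}{(2\pi)^{D/2}}\int e^{u^\top v-\|u\|_{\mathbf H}^2/2}\,du.$$
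Apply it to $v+\iota\epsilon$ and $\mathbf H+\iota\iota^\top$, and use sub-Gaussianity and (9). A new label then multiplies the left side, in conditional expectation, by at most $(1+\|\iota\|^2_{\mathbf H^{-1}})^{1/2}$. Therefore
$$\exp\Big(\tfrac12\|v\|^2_{\mathbf H^{-1}}+\tfrac12F^2\cdot\#\text{repairs}-\tfrac12\sum_l\ln(1+\|\iota_l\|^2_{\mathbf H_l^{-1}})\Big)$$
is a supermartingale with initial value at most $e^{243C/2}$. With probability at least $1-e^{-\Lambda}$, the process makes at most $\beta^2/F^2$ repairs.

Let $e^*$ list its first $\lfloor\beta^2/F^2\rfloor$ repairs, padded with blanks. The predictions of $e^*$ at step $i$ use only repairs chosen before $a_i$ is drawn. Finally, (9) gives $\frac14\|\lambda_a\|_{\mathbf H}^2\le\lambda_a^\top\psi_a$, so $\|\lambda_a\|_{\mathbf H}\le4\|\psi_a\|_{\mathbf H^{-1}}$. □

*3) Online Learning Algorithm:* If $m\le d^2$, run Algorithm 1 with the plain implementation and $F=m^{1/4}$. Otherwise use the filtered implementation with
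$$S=\max\{4,\ m^{1/3}/d\},\qquad F=\big(m(1+d/S)\big)^{1/4}.$$

***Theorem 1:*** *In the setting of Section III, for all $T,C,d\ge1$ and $N\ge K\ge1$, this learner satisfies, with probability at least $1-\delta$,*
$$\mathrm{Reg}=O\Big(\Psi\sqrt{CdTK}\,\ln^{3/2}\frac{8TKN}{\delta}\Big).$$

*Proof:* The events of Lemmas 2, 3 and 5 fail with total probability at most $(4n+4)e^{-\Lambda}\le\delta$. When they hold, $e^*$ is accurate, and (3) gives
$$\mathrm{Reg}\le2\sum_i\omega_{a_i}+O\big(\Lambda\beta\sqrt{nm}/F+\sqrt{nD\Lambda}\big).\tag{11}$$
In the plain case, (F1) gives $\sum_i\omega_{a_i}=O(F\sqrt{nD\Lambda})$, and the claim follows.

In the filtered case, (F1) gives $\sum_ih_i\le S\sum_i\|\xi_i\|^2_{A^{-1}}=O(SCd\Lambda)$. So there are $O(SC\Lambda)$ windows. Put $h_i'=\|\xi_i'\|^2_{W^{-1}}$. By Lemma 3 and (F1),
$$\sum_i\min\{1,h_i'\}=O(SCd\Lambda^2).$$
Within a window, induction with the Sherman–Morrison formula gives
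$$\sum\zeta\zeta^\top-Z^\top W^{-1}Z=\sum\frac{\zeta'\zeta'^\top}{1+h'}.$$
Let $\mathbf G'=I+\sum\zeta'\zeta'^\top/(1+h')$, summed over all labeled flows. Then $\mathbf G'\preceq\mathbf G\preceq(1+5n)I$, and $\|\psi_a\|_{\mathbf H^{-1}}\le\|\zeta'_a\|_{\mathbf G'^{-1}}$. Considering $h_i'>1$ and $h_i'\le1$ separately,
$$\omega_{a_i}\le\beta_0\min\{1,\sqrt{h_i'}\}+\beta_0\sqrt S\|\xi_i\|_{A^{-1}}+6F\min\Big\{1,\frac{\|\zeta_i'\|_{\mathbf G'^{-1}}}{\sqrt{1+h_i'}}\Big\}.$$
The Cauchy–Schwarz inequality and (F1) now give
$$\sum_i\omega_{a_i}=O\big(\Lambda^{3/2}d\sqrt{SCn}+F\sqrt{Cn\Lambda}\big).$$
By (11) and the choice of $F$, the regret is $O(\Lambda^{3/2}\sqrt{Cn}\,(d\sqrt S+F))$. The choice of $S$ gives
$$d\sqrt S+F=O\big(d+\sqrt d\,m^{1/6}+m^{1/4}\big),$$
which is $O(\sqrt d\,\Psi)$ for $m>d^2$. □

*Remark 1:* The regret in [1] can also be read as comparing each selection with the best remaining flow. By Lemma 1 that quantity is at least (2), so the lower bounds below apply to it. Running the learner with $j_i=1$ throughout, and with $m=\min\{N,Cd\}$, proves Theorem 1 for it with this value of $m$.

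## VII. LOWER BOUND ANALYSIS

In this section the noise is $\mathcal N(0,1)$ and all $b_c=0$. A quantity is called *large* if it exceeds a suitable absolute constant.

### A. Fixed Traffic

***Lemma 6:*** *Let $N\ge2K$ and $n\ge Cd^2$. For every learner there is an instance with $\rho=0$ and pools fixed in advance such that $\mathbb E\,\mathrm{Reg}\ge\frac3{32}\sqrt{Cdn}$.*

*Proof:* This is the usual hypercube argument. Give the $Cd$ cluster weights independent uniform signs and magnitude $\Delta=\frac18\sqrt{Cd/n}$. Assign the coordinates cyclically to the $n$ steps, so that coordinate $l$ gets $n_l\le2n/(Cd)$ steps. For each step, put into that period's pool two flows, whose features are plus and minus the assigned coordinate vector. The benchmark in (2) is $n\Delta$.

Flipping sign $l$ changes the law of the interaction by at most $4n_l\Delta^2\le1/8$ in relative entropy, hence by at most $1/4$ in total variation. The signed number of selections on coordinate $l$ lies in $[-n_l,n_l]$. So the learner's expected reward from that coordinate is at most $n_l\Delta/4$. □

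For large $C=d$ and $n$ polynomial in $d$, this contradicts the bound in [1, Theorem 2].

### B. Hiding Schemes

We reduce the adaptive lower bound to a construction that involves no learner. For now, drop the norm constraints and let each flow carry an *offset* $o$ that is added to its mean. Fix $\sigma^2=600$.

A *$(J,M)$-scheme* draws random parameters and then runs $J$ rounds. In each round it outputs $M$ flows, nominal means $r\in\mathbb R^M$ and a secret index $I\in[M]$. At this point it may declare *failure*, which is permanent. It then receives fresh noise $\varepsilon\sim\mathcal N(0,\sigma^2I_M)$, which it may use later, and extends a public *record*. In every round we require the following.

- **(H0)** Unless failure has been declared, the flows have means $r$, and both the flows and $r+\varepsilon$ are given by fixed functions of the record. Also, the parameter vector and every $(x,z,o)$ have norm at most $R=(2Cd)^{c_1}$, where $c_1$ is an absolute constant.
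- **(H1)** If a set $\mathcal R$ of at most $M/10$ indices is computed from the record and independent randomness, then $\Pr(I\in\mathcal R)\le1/4$.
- **(H2)** With probability at least $3/4$, there has been no failure and $r_I\ge1/4$.
- **(H3)** $\sum_a\mathbb E|r_a|\le M/1000$.

***Lemma 7:*** *Suppose that $Q$ copies of a $(J,M)$-scheme fit on disjoint parameter coordinates and leave one coordinate of $\rho$ unused. Suppose also that $Q,J,M\le Cd$, $(M+1)K\le N$ and $T\ge(2Cd)^{c_0}$, for a suitable absolute constant $c_0$. Then every learner has $\mathbb E\,\mathrm{Reg}=\Omega(\sqrt{QJMn})$ on some instance.*

*Proof:* Run independent copies one after another, giving each round $L=\lfloor T/(QJ)\rfloor$ periods. Put $\ell=\lceil20LK/M\rceil$ and $\Delta=1/(\sigma\sqrt\ell)$. For suitable $c_0$,
$$2K\le\ell\le40LK/M,\qquad2R^2\Delta\sqrt Q\le1.$$
Divide the flows by $R$ and multiply the parameters by $R\Delta$. Realize offsets through the spare shared coordinate, whose weight is $R\Delta$. If the parameters of a copy violate (H0), replace them by zero; that copy fails at once. All constraints of Section III now hold, and the means are $\Delta r$.

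Each pool contains $K$ zero flows. Unless the copy has failed, it also contains $K$ duplicates of each flow of the round that has been labeled at most $\ell-K$ times. The other flows are *retired*. Leftover periods contain only zero flows. Thus no flow gets more than $\ell$ labels, and at most $2LK/\ell\le M/10$ flows are retired in a round.

After the round, the environment privately completes each sample to $\ell$ labels. It passes the average noise, divided by $\Delta$, to the scheme as $\varepsilon$. After a failure it simply draws $\varepsilon$ itself.

This has the same law as drawing a full table of labels in advance. The deviations of that table from its row means are independent of the scheme, and so are the earlier copies. Hence, unless failure has occurred, the retired set coincides with a set of the kind in (H1).

By (H1) and (H2), with probability at least $1/2$ a flow of mean at least $\Delta/4$ is available throughout the round. The benchmark is always nonnegative. By (H3), the learner's expected reward in the round is at most $\ell\Delta M/1000$. So the expected regret of the round is at least
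$$\frac{LK\Delta}8-\frac{\ell\Delta M}{1000}\ge\frac{M\sqrt\ell}{500\,\sigma}.$$
Sum over the $QJ$ rounds, and fix parameters for which the expected regret is at least its average. □

The constructions share two conventions.

*Noise splitting.* We write $\varepsilon$ as a sum of independent Gaussian vectors, by sampling the summands conditionally on $\varepsilon$. One summand is always $\varepsilon^0\sim\mathcal N(0,400I)$. Any unused variance goes into a surplus summand, which is published. Its covariance is a function of the record, so it reveals nothing further. After a failure, the named summands are drawn directly.

*Norms.* Failure is declared if a norm exceeds $R$. The parameters, features and public means below have second moments polynomial in $Cd$, and the offsets are inner products of such vectors. By Markov's inequality, a suitable $c_1$ makes this probability at most $1/100$.

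### C. Hiding Within Clusters

The following *search game* has $2p$ groups of $g$ blocks. In each group, independently, one uniformly chosen block is *loaded*. A loaded block $B$ holds an independent vector $v_B\sim\mathcal N(0,I_{p+1}/p)$. The other blocks hold $v_B=0$.

The game lasts $p$ rounds. In each round, block $B$ publishes a matrix $X_B\in\mathbb R^{(p+1)\times p}$, an orthogonal matrix $O_B$, and the observation $s_B+\varepsilon_B^0$, where $s_B=(X_BO_B)^\top v_B$ is its *signal*. A round proceeds as follows.

1. Pick an unused group and an index $l\in[p]$ uniformly. The loaded block $B^*$ of that group is *exposed*, and $I=(B^*,l)$. From the next round on, the group is publicly marked as used and its blocks have $X_B=0$.
2. For each block of a previously unused group, let $\mathcal N(\hat v_B,\Sigma_B)$ be the Gaussian regression posterior from the prior $\mathcal N(0,I/p)$ and the block's past observations. It is computed whether or not the block is loaded. By a fixed rule, choose $X_B$ with $X_B^\top\hat v_B=0$ and $X_B^\top\Sigma_BX_B=I/(2p)$.
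3. Draw each $O_B$ from Haar measure, except that column $l$ of $O_{B^*}$ is conditioned to be the direction of $X_{B^*}^\top v_{B^*}$.

***Lemma 8:*** *In every round, $\|X_B\|\le1$ and $\mathbb E\|s_B\|^2\le1/2$. The signal $s_I$ is nonnegative, and $2p\,s_I^2\sim\chi_p^2$. Condition (H1) holds with $M=2p^2g$.*

*Proof:* By induction, $\Sigma_B^{-1}=pI+\frac1{400}\sum X_BX_B^\top\preceq2pI$. Hence $X_B^\top X_B\preceq2pX_B^\top\Sigma_BX_B=I$.

Condition on which blocks are loaded and on the sequence of exposures. The blocks then evolve independently. Until a loaded block is exposed, $\mathcal N(\hat v_B,\Sigma_B)$ is its true posterior. So $X_B^\top v_B\sim\mathcal N(0,I/(2p))$, independently of the block's past.

The direction of this vector is uniform and independent of its length. Therefore, in every block of a previously unused group, $O_B$ is Haar and independent of $s_B$, and both are independent of the past. The signal is

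- zero in an unloaded block;
- $\mathcal N(0,I/(2p))$ in a loaded block that is not exposed;
- $\|X_B^\top v_B\|e_l$ in the exposed block.

This proves the claims about signals.

For (H1), condition on the used groups and their data. Replace the current signal of the exposed block by an independent $\mathcal N(0,I/(2p))$ vector. Shifting $\varepsilon^0$ by a vector $s$ moves its law by at most $\|s\|/40$ in total variation. So the replacement costs at most $\sqrt2/40$. Afterwards, the exposed group and $l$ are independent of the data and of the loaded blocks.

A loaded block has now produced at most $p^2$ independent Gaussian observations, each of variance $400+1/(2p)$ instead of $400$. Their relative entropy from pure noise is at most
$$\frac{p^2}4\Big(\frac1{800p}\Big)^2,$$
so their total variation from it is below $1/2000$. At a further cost of $1/1000$, we may therefore take $B^*$ to be uniform in its group and independent of the data.

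The index $I$ is then uniform on at least $M/2$ indices. Thus $\Pr(I\in\mathcal R)\le1/5+\sqrt2/40+1/1000<1/4$. □

***Lemma 9:*** *For large $p\le d-1$, there is a $(p,2p^2)$-scheme that uses $2p$ disjoint sets of $p+1$ cluster weights, each set inside one cluster.*

*Proof:* Play the search game with $g=1$, taking the vectors $v_B$ to be these weights. The flows are the columns of $X_BO_B$, and their means are the signals. Lemma 8 gives (H1) and (H2). It also gives $\sum_a\mathbb E|r_a|\le M/\sqrt{2p}$, and hence (H3). □

### D. Hiding Through the Shared Weights

The next two schemes create a good flow from $\rho$. They use the cluster weights to cancel the effect that this would have on the other flows.

Call a parameter vector a *reservoir* if it is the sum of a public mean and a remainder $\mathcal N(0,vI)$ that is independent of the record. We use two operations.

- A *split of variance $v'\le v$* writes the remainder as the sum of independent vectors of variances $v'$ and $v-v'$, by conditional sampling. The first vector is used privately. When it is later published, it joins the public mean.
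- An *observation* publishes the remainder plus isotropic Gaussian noise. The mean and the remainder are then updated by Bayes' rule.

Suppose the initial variance is $v_0$. An observation with noise variance $2Jv_0$ lowers the variance by at most $v_0/(2J)$. So the reservoir supports $J$ such observations together with splits of total variance $v_0/2$.

***Lemma 10:*** *Let $d$ be large, let $p=d-1$, and let $J\le d^2$ be a positive multiple of $p$. There is a $(J,2J^3)$-scheme that uses $2J^3/p$ clusters and $36J^3/p$ shared weights.*

*Proof:* Write $J=Ep$, and put $g=E^3p$ and $q=18E^2p$. We play $E$ search games in succession, with $2pg$ clusters as the blocks. For each game and group, reserve $q$ shared weights, forming an independent uniform unit vector $u\in\mathbb R^q$. This takes $2pEq=36J^3/p$ shared weights.

The cluster weights form a reservoir with $v_0=1/J$. At the start of each game, make a split of variance $9/q$. These splits total $1/(2J)$. Write
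$$\theta_c=\bar\theta_c+\mu_c+\theta'_c$$
for the public mean, the split part and the remainder. Draw the loaded clusters and the vectors $v_c$ of the game independently.

We next construct matrices $Z_c=\chi_cU_c\in\mathbb R^{q\times d}$, where $\chi_c>0$ and $U_c$ has orthonormal columns, such that
$$Z_c^\top u=v_c-\mu_c.\tag{12}$$
For $\|\alpha\|\le1$, let
$$U(\alpha)=u\alpha^\top+U'(I-\alpha\alpha^\top)^{1/2},$$
where $U'$ is a fresh uniform isometry from $\mathbb R^d$ into $u^\perp$. This is a uniform isometry conditioned on $U^\top u=\alpha$.

- For an unloaded cluster, extend $\mu_c$ by fresh coordinates to a vector with law $\mathcal N(0,9I_q/q)$. Let $\chi_c$ be its length and put $U_c=U(-\mu_c/\chi_c)$.
- For the loaded cluster, draw $\chi_c$ independently from the same law, and put $U_c=U((v_c-\mu_c)/\chi_c)$. If $\|v_c-\mu_c\|>\chi_c$, declare failure and draw $U_c$ uniformly instead.

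Failure requires $\|v_c-\mu_c\|>2$ or $\chi_c<2$. By chi-square tail bounds, each event has probability $e^{-\Omega(d)}$. There are $2J\le2d^2$ loaded clusters in all, so the total probability is below $1/100$.

The matrices reveal nothing about the game. For an unloaded cluster, $\mu_c/\chi_c$ consists of $d$ coordinates of a uniform unit vector and is independent of $\chi_c$. So $U_c$ is uniform and independent of $(u,\chi_c)$. For the loaded cluster, condition on $(v_c,\mu_c,\chi_c)$. Averaging over $u$ makes the law of $U_c$ invariant under rotations of $\mathbb R^q$, hence uniform. Thus the $Z_c$ are independent and identically distributed, whatever the loaded clusters and the $v_c$ may be. We publish them.

In each round, for every column $x$ of $X_cO_c$, offer a flow of cluster $c$. It has feature vector $x$, structural vector $Z_cx$ on the group's coordinates, and offset $-x^\top\bar\theta_c$. By (12), its mean is
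$$x^\top v_c+x^\top\theta'_c.$$
We take this as its nominal mean, also after a failure.

Split the cluster's noise as $\varepsilon_c^0+(X_cO_c)^\top\varepsilon_c^1$ plus a surplus, with $\varepsilon^1_c\sim\mathcal N(0,2I)$. Publish the game's data and $\theta'_c+\varepsilon_c^1$. The latter is a reservoir observation with noise variance $2=2Jv_0$. This gives (H0). The secrets of a game are published when the next game starts.

The remainder and its observations are independent of the game, so Lemma 8 gives (H1). Given the game, $x^\top\theta_c'$ is centered Gaussian with variance at most $1/J$. Together with Lemma 8, this gives (H2) and $\sum_a\mathbb E|r_a|\le M(1/\sqrt{2p}+1/\sqrt J)$, and hence (H3). □

***Lemma 11:*** *For every $d\ge1$ and large $J$, there is a $(J,4d^2J^2)$-scheme that uses $4dJ^2$ clusters and $2dJ^2$ shared weights.*

*Proof:* Put $M=4d^2J^2$ and $q=2dJ^2$. The $M$ cluster weights form a reservoir of variance $1/J$. The $q$ shared weights form an independent reservoir of variance $1/(dJ)$. In each round, make a split of variance $1/q$ in both:
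$$\theta=\bar\theta+\mu+\theta',\qquad\rho=\bar\rho+u+\rho'.$$
The splits total $1/(2dJ)$, which both reservoirs support.

Let $\hat u=u/\|u\|$, and choose $I$ uniformly. With fresh $G'_a\sim\mathcal N(0,I_q/q)$, put
$$G_I=\|G_I'\|\,\hat u,\qquad G_a=-\mu_a\hat u+(I_q-\hat u\hat u^\top)G'_a\quad(a\ne I).$$
Given $(u,I)$, the vectors $G_a$ with $a\ne I$ are independent $\mathcal N(0,I_q/q)$. The vector $G_I$ has the same law and is independent of $\|u\|$. Hence the matrix $G$ with these columns has independent Gaussian entries, and it is independent of $(I,\|u\|,\mu_I)$.

Flow $a$ has the $a$-th cluster coordinate vector as its feature vector. Its structural vector is $z_a=G_a/\|u\|$, and its offset is $-\bar\theta_a-z_a^\top\bar\rho$. Its mean is
$$r_a=\theta'_a+z_a^\top\rho'+s_a,\qquad s=(\mu_I+\|G_I\|)e_I.$$

Let $Z=G/\|u\|$, and declare failure if $\|Z\|^2>72d$. A standard Gaussian $q\times M$ matrix has norm above $\sqrt q+\sqrt M+t$ with probability at most $e^{-t^2/2}$ [21]. So $\|G\|^2\le18d$ and $\|u\|\ge1/2$, except with probability $e^{-\Omega(q)}$. Over $J$ rounds, this failure has probability below $1/100$.

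Split the noise as $\varepsilon^0+\varepsilon^1+Z^\top\varepsilon^2$ plus a surplus, where $\varepsilon^1\sim\mathcal N(0,2I_M)$ and $\varepsilon^2\sim\mathcal N(0,2I_q/d)$. This is possible because $400+2+144\le\sigma^2$. Publish
$$G,\quad\|u\|,\quad s+\varepsilon^0,\quad\theta'+\varepsilon^1,\quad\rho'+\varepsilon^2.$$
The last two are reservoir observations with the permitted noise variances. This gives (H0). The values of $I$, $u$ and $\mu$ are published in the next round.

If $s$ were deleted from $s+\varepsilon^0$, the record would be independent of $I$. The deletion costs at most $\mathbb E\|s\|/40\le1/20$ in total variation, so (H1) holds.

Finally, $\|G_I\|$ concentrates at one, and
$$\mathbb E\mu_I^2=1/q,\qquad\mathbb E\theta_a'^2\le1/J,\qquad\mathbb E(z_a^\top\rho')^2\le2/(dJ).$$
The last bound uses $\mathbb E\|z_a\|^2=q/(q-2)\le2$. These estimates give (H2) and (H3) for large $J$. □

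### E. The Minimax Rate

***Theorem 2:*** *There are absolute constants $c,c_0>0$ with the following property. Let $N\ge2K$ and $T\ge(2Cd)^{c_0}$. For every learner, there is an instance of Section III with $\mathcal N(0,1)$ noise on which*
$$\mathbb E\,\mathrm{Reg}\ge c\,\Psi\sqrt{CdTK}.$$

*Proof:* If $\Psi$ is not large, use Lemma 6. Otherwise, by Lemma 7, it suffices to find schemes with $M+1\le m$ and $QJM=\Omega(Cd\Psi^2)$.

*Case $m\le125d^3$.* Here $\Psi^2=O(\min\{\sqrt m,d\})$. Use Lemma 9 with $p=\lfloor\min\{\sqrt m,d\}/4\rfloor$. There are at least $Cd/(4p)$ disjoint sets of $p+1$ weights within clusters. So we can take $Q\ge Cd/(16p^2)$, and then $QJM\ge Cdp/8$.

*Case $125d^3<m\le d^6$.* Here $d\ge\Psi$ is large, and $C\ge m/d$ is large too. Use Lemma 10, with $J$ the largest multiple of $p=d-1$ not exceeding $m^{1/3}/5$. Then $m^{1/3}/10\le J\le d^2$ and $36J^3\le(C-1)p$. Taking $Q=\lfloor(C-1)p/(36J^3)\rfloor$ gives $QJM\ge(C-1)pJ/36$.

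*Remaining case.* Here $m>d^6$. Use Lemma 11 with $J=\lfloor\sqrt m/(4d)\rfloor$, so that $M\le m/4$ and $4dJ^2\le C/4$. Taking $Q=\lfloor(C-1)/(4dJ^2)\rfloor$ gives $QJM\ge(C-1)dJ/2$. □

Since $\mathrm{Reg}\le2n$, Theorem 1 with $\delta=1/(2n)$ also bounds the expected regret. Under the conditions of Theorem 2, the minimax expected regret is therefore $\Psi\sqrt{CdTK}$, up to a factor $O(\ln^{3/2}(TKN))$.

## VIII. CONCLUSION

We determined the minimax regret of the HADDN reward model under adaptive traffic, up to logarithms, for $N\ge2K$ and polynomially long horizons. The cost of adaptivity depends on $m=\min\{N/K,Cd\}$. It grows until $m=d^2$, stays flat until $m=d^3$, and then grows again through the interaction of the cluster weights with the shared weights.

Several questions remain open. The learner enumerates exponentially many candidates, and we do not give an efficient version. The lower bound does not cover short horizons. It also uses Gaussian labels and arbitrary structural vectors, so binary labels or count-valued structural vectors may permit smaller regret. Finally, we treat the clusters as known and fixed.

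## REFERENCES

[1] X. Meng, Y. Wang, S. Wang, D. Yao, and Y. Zhang, "Interactive anomaly detection in dynamic communication networks," *IEEE/ACM Trans. Netw.*, 2021, doi: 10.1109/TNET.2021.3097137.

[2] K. Ding, J. Li, and H. Liu, "Interactive anomaly detection on attributed networks," in *Proc. WSDM*, 2019.

[3] L. Li, W. Chu, J. Langford, and R. E. Schapire, "A contextual-bandit approach to personalized news article recommendation," in *Proc. WWW*, 2010.

[4] N. Das and G. Sinha, "Linear contextual bandits with hybrid payoff: Revisited," 2024, *arXiv:2406.10131*.

[5] W. Chu, L. Li, L. Reyzin, and R. E. Schapire, "Contextual bandits with linear payoff functions," in *Proc. AISTATS*, 2011.

[6] Y. Li, Y. Wang, and Y. Zhou, "Nearly minimax-optimal regret for linearly parameterized bandits," in *Proc. COLT*, 2019.

[7] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," in *Proc. NIPS*, 2011.

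[8] D. J. Foster and A. Rakhlin, "Beyond UCB: Optimal and efficient contextual bandits with regression oracles," in *Proc. ICML*, 2020.

[9] T. Jin, "Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets," 2026, *arXiv:2609.15170*.

[10] K. Takemura *et al.*, "Near-optimal regret bounds for contextual combinatorial semi-bandits with linear payoff functions," in *Proc. AAAI*, 2021.

[11] H. Qin and C. Zhang, "Optimal and efficient contextual combinatorial semi-bandits with general function approximation," 2026, *arXiv:2607.13686*.

[12] T. Lattimore, "A lower bound for linear and kernel regression with adaptive covariates," in *Proc. COLT*, 2023.

[13] L. Lin, M. Ying, S. Ghosh, K. Khamaru, and C.-H. Zhang, "Statistical limits of adaptive linear models: Low-dimensional estimation and inference," in *Proc. NeurIPS*, 2023.

[14] Y. Deshpande, L. Mackey, V. Syrgkanis, and M. Taddy, "Accurate inference for adaptive linear models," in *Proc. ICML*, 2018.

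[15] B. Hassibi, A. H. Sayed, and T. Kailath, "$H^\infty$ optimality of the LMS algorithm," *IEEE Trans. Signal Process.*, vol. 44, no. 2, 1996.

[16] G. Stoltz and G. Lugosi, "Internal regret in on-line portfolio selection," *Mach. Learn.*, vol. 59, 2005.

[17] A. Blum and Y. Mansour, "From external to internal regret," *J. Mach. Learn. Res.*, vol. 8, 2007.

[18] A. Beygelzimer, J. Langford, L. Li, L. Reyzin, and R. E. Schapire, "Contextual bandit algorithms with supervised learning guarantees," in *Proc. AISTATS*, 2011.

[19] J. Zimmert and T. Lattimore, "Return of the bias: Almost minimax optimal high probability bounds for adversarial linear bandits," in *Proc. COLT*, 2022.

[20] J. Kiefer and J. Wolfowitz, "The equivalence of two extremum problems," *Canad. J. Math.*, vol. 12, 1960.

[21] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
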